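# Exact least-squares correction for the Choquet kernels of order 2 to m − m^ε is PSPACE-complete with two training examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Choquet kernel classifier of Fallah Tehrani, Strickert, and Ahrens is trained without monotonicity constraints, and the learned set function is then replaced by the closest fuzzy measure. Training takes polynomial time, but the correction runs over all subsets of the $m$ attributes. We show that the correction cannot be made polynomial unless P = PSPACE. For every $\varepsilon>0$ and every efficiently computable order of additivity $2\le q\le m-m^{\varepsilon}$, comparing one value of the least-squares correction exactly with a threshold is PSPACE-complete. This holds for monotone training sets of only **two examples**, with rational entries written in binary. At the extreme orders $q=1$ and $q=m$, the same two-example problem takes $O(m^2)$ arithmetic operations. With $n$ examples in $\{0,1\}^m$ and trade-off parameter $1/(7n)$, every order $q\ge2$ is PSPACE-hard, for both the $L_1$ and the $L_2$ correction, even if an additive error of $1/(30n)$ is allowed.

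**KEYWORDS**

Choquet integral, Choquet kernels, computational complexity, isotonic regression, monotone classification

## 1 | INTRODUCTION

In many classification problems it is known in advance that improving an attribute cannot worsen the outcome. The Choquet integral respects this knowledge and also models interactions between attributes. Its drawback is its size: a fuzzy measure on $m$ attributes has exponentially many values and monotonicity constraints.

Fallah Tehrani, Strickert, and Ahrens (2020) address this difficulty in two steps:

- A support vector machine is trained without the constraints. It uses the $q$-additive Choquet kernel, which they evaluate in polynomial time for every order $1\le q\le m$.
- The learned set function is *corrected*, that is, projected onto the fuzzy measures by isotonic regression on the lattice of subsets.

The second step still takes exponential time, and one may hope to kernelize it too. The learned function has a short description, and a prediction needs only $m$ values of its correction. The hope is strongest for many attributes and few examples, the setting for which the authors recommend their method.

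We show that it fails for the smallest nontrivial training set. With one positive and one negative example, exact evaluation of the least-squares correction is PSPACE-complete throughout the range $2\le q\le m-m^\varepsilon$ (Theorem 1). The hard examples can be fixed in advance. Hence even unlimited preprocessing cannot produce polynomial-size circuits for the corrected measures, unless PSPACE ⊆ P/poly.

Both ends of the family behave differently. For the linear kernel and the full kernel, we evaluate the two-example correction in polynomial time (Theorem 2). Truncating the kernel thus turns an easy problem into a hard one. With polynomially many examples the full kernel is hard as well, even on binary data and up to an inverse polynomial error (Theorem 3).

Section 2 reviews earlier work, and Section 3 sets up the correction problem. Section 4 treats two training examples, and Section 5 treats binary data. Section 6 concludes. The polynomial-space upper bound is proved in the Appendix.

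## 2 | RELATED WORK

The full Choquet kernel is due to Fallah Tehrani, Strickert, and Hüllermeier (2014). Fallah Tehrani et al. (2020) extend it to arbitrary orders. They use the $L_2$ correction in their experiments and prove a structural theorem for the $L_1$ correction. We know of no earlier complexity lower bound for either correction of a kernel solution. The closest results are of three kinds:

- *Recognition.* Deciding whether a pseudo-Boolean polynomial is monotone is NP-hard (Crama, 1989). For quadratic polynomials it is easy, and 2-additive Choquet classifiers can be trained efficiently under the constraints (Hüllermeier & Fallah Tehrani, 2013).
- *Local correction.* Algorithms that monotonize a black-box function one point at a time need exponentially many queries in the dimension (Awasthi, Jha, Molinaro, & Raskhodnikova, 2015). Such bounds do not apply to a function given by two vectors.
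- *Kernel simulation.* Khardon, Roth, and Servedio (2005) prove that simulating Winnow over all monotone conjunctions is #P-hard. These conjunctions are the features of the full Choquet kernel on binary data. Their result concerns a different algorithm and a growing number of examples.

Several of our tools are classical. The level sets of an isotonic regression solve maximum-weight closure problems (Barlow, Bartholomew, Bremner, & Brunk, 1972; Picard, 1976). Our use of game trees is inspired by the link between vertex geography and matchings (Fraenkel, Scheinerman, & Ullman, 1993). Subset-sum games are known to be PSPACE-complete (Fearnley & Jurdziński, 2015; Travers, 2006).

It is also known that graph problems become much harder when the graph is described by a circuit (Papadimitriou & Yannakakis, 1986). Here no circuit is available. The graph is always the Boolean lattice, and the whole computation must be encoded in two training examples.

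## 3 | THE CHOQUET KERNELS AND MEASURE CORRECTION

### 3.1 | Dual form and corrected measure

Let $C=\{1,\dots,m\}$. We identify subsets of $C$ with points of $\{0,1\}^m$ and write $t_+=\max(t,0)$. For nonnegative vectors $x,x'$, the Choquet kernel of order $q$ is

$$K_q(x,x')=\sum_{J\subseteq C,\ 1\le |J|\le q}\ \min_{j\in J}x_j\cdot\min_{j\in J}x'_j .$$

A training set consists of nonnegative rational vectors $x^1,\dots,x^n$ with labels $y_i=\pm1$. It is *monotone* if no negative example dominates a positive one in every coordinate. For a trade-off parameter $\nu>0$, the dual support vector machine minimizes

$$\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_q(x^i,x^j)-\sum_i\alpha_i\quad\text{subject to}\quad \sum_i y_i\alpha_i=0,\quad 0\le\alpha_i\le\nu. \tag{1}$$

Its weight vector is unique. It is the Möbius transform of the *learned measure*

$$\mu^*(A)=\sum_i\alpha_iy_iF_{x^i}(A),\qquad F_x(A)=K_q(x,\mathbf 1_A).$$

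For two distinct examples $x^+,x^-$ with opposite labels,

$$\mu^*=\alpha\,(F_{x^+}-F_{x^-}), \tag{2}$$

where $\alpha>0$ is obtained by minimizing a quadratic in one variable.

For $p\in\{1,2\}$, an *$L_p$ correction* $\mu^{**}$ minimizes $\sum_A|\mu(A)-\mu^*(A)|^p$ over all monotone set functions $\mu$ with $\mu(\emptyset)=0$. It is unique for $p=2$. The *evaluation problem* is the following: given the training set, $\nu$, a set $A$ and a rational $\theta>0$, decide whether $\mu^{**}(A)>\theta$.

One may also normalize, by scaling $\mu^*(C)$ to 1 and requiring $\mu^{**}(C)=\mu^*(C)$. All our hard instances satisfy $0<\theta<\mu^*(C)$, so by Lemma 1 the lower bounds cover this variant too.

### 3.2 | Optimal up-sets

An *up-set* is a family of sets closed under taking supersets. It is *optimal* for a function $w$ on the cube if it maximizes $w(U)=\sum_{A\in U}w(A)$ among all up-sets. We say that $w$ *accepts* a point that lies in every optimal up-set, and *rejects* a point that lies in none. We include a proof of the classical level-set property in the form we need.

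**Lemma 1.** *Let $\theta>0$. For $p=2$ put $w=\mu^*-\theta$. For $p=1$ put $w=1$ where $\mu^*>\theta$, and $w=-1$ elsewhere. Then $U=\{A:\mu^{**}(A)>\theta\}$ is optimal for $w$, and for $p=2$ it is contained in every optimal up-set. The same holds for the normalized variant if $\theta<\mu^*(C)$.*

**Proof.** Let $U'$ be optimal. Neither $U$ nor $U'$ contains $\emptyset$, and in the normalized variant both contain $C$. So $\mu^{**}$ stays feasible if it is slightly raised on $U'\setminus U$, or slightly lowered on $U\setminus U'$.

The convex loss $|t-\mu^*(A)|^p/p$ has right derivative at most $-w(A)$ when $t\le\theta$. It has left derivative at least $-w(A)$ when $t>\theta$, with strict inequality for $p=2$. Optimality of $\mu^{**}$ therefore gives

$$w(U'\setminus U)\le0\le w(U\setminus U').$$

Thus $U$ is optimal. If $p=2$ and $U\not\subseteq U'$, the second inequality is strict, which contradicts the optimality of $U'$. ∎

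We simplify functions by two *reduction rules*:

- **Fixing.** If $w$ is nondecreasing in a variable, fix that variable at 0 or at 1, as desired.
- **Averaging.** If $w$ is nonincreasing in a variable, average $w$ over the two values of that variable.

**Lemma 2.** *Suppose that these rules reduce $w$ to $w'$. If $w'$ accepts (rejects) a point, then $w$ accepts (rejects) every extension of that point that agrees with the fixed values.*

**Proof.** Consider one step, and let $w_0,w_1$ be the two restrictions of $w$. An up-set is a pair of up-sets $U_0\subseteq U_1$ of the smaller cube, with weight $w_0(U_0)+w_1(U_1)$.

Suppose $w_0\le w_1$, and let $U'_i$ be optimal for $w_i$. The pair $(U'_0\cap U'_1,\,U'_0\cup U'_1)$ has weight at least $w_0(U'_0)+w_1(U'_1)$. Hence, in every optimal pair, $U_i$ is optimal for $w_i$.

Suppose $w_0\ge w_1$, and put $w'=(w_0+w_1)/2$. The weight of a pair is

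$$w'(U_0)+w'(U_1)+\tfrac12(w_1-w_0)(U_1\setminus U_0).$$

The last term is nonpositive and vanishes when $U_0=U_1$. Hence both members of an optimal pair are optimal for $w'$. ∎

### 3.3 | A tree inside the cube

Divide variables $z_1,z_2,\dots$ into consecutive blocks $B_1,\dots,B_T$, one for each round of a game. The *root* $\pi$ has $\pi_j=0$ in odd blocks and $\pi_j=1$ in even blocks. For a state $z$, put

$$\xi_j=|z_j-\pi_j|,\qquad u_t=\sum_{j\in B_t}\xi_j,\qquad \sigma_j=\sum_{i=1}^j(z_i-\pi_i).$$

These are affine functions of $z$. An index $j$ with $\xi_j=1$ is a *flip*.

A state is *legal* if every $\sigma_j$ is 0 or 1. Equivalently, its flips have signs $+,-,+,\dots$ from left to right. Its *depth* is its number of flips. A state is *regular* of depth $t$ if $u_1=\dots=u_t=1$ and all other $u_r$ vanish. Regular states are legal.

The last $\sigma_j$ of a legal state is 0 or 1, so two distinct comparable legal states differ in exactly one flip. Only the last flip can be deleted without destroying legality. The legal states therefore form a tree rooted at $\pi$, in which nodes of even depth lie below their neighbours.

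Given a set of nodes, call a node *binding* if it has even depth and is in the set, or has odd depth and is outside it. The set is an up-set of the tree exactly when no two neighbours are binding. Making $z$ binding increases the weight by

$$\operatorname{gain}(z)=(-1)^{\operatorname{depth}(z)}w(z).$$

Let $\Phi(z)$ be the best weight of the subtree of $z$ when $z$ is binding, minus the best weight when it is not. Then

$$\Phi(z)=\operatorname{gain}(z)-\sum_{z'\text{ child of }z}\Phi(z')_+ . \tag{3}$$

The root lies in every optimal up-set of the tree if $\Phi(\pi)>0$, and in none if $\Phi(\pi)<0$. The same statements hold for the subtree of regular states.

## 4 | MEASURE CORRECTION WITH TWO TRAINING EXAMPLES

**Theorem 1.** *Fix $\varepsilon>0$ and a rational $\nu>0$. Let $q=q(m)$ be computable in time polynomial in $m$, with $2\le q(m)\le m-m^\varepsilon$ for all large $m$.*

*(a) The evaluation problem for the $L_2$ correction is PSPACE-complete, already for monotone training sets of two examples.*

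*(b) It remains PSPACE-hard on a single sequence of such training sets, with at most one set for each $m$, so that the instance is encoded in $m$, $A$ and $\theta$ alone. Consequently, these corrected measures have no polynomial-size circuits unless PSPACE ⊆ P/poly.*

The proof passes through *chain functions*, by which we mean functions of the form

$$f(z_1,\dots,z_k)=\lambda_0+\sum_{j=1}^k z_j(\lambda_j+\omega_js_{j-1}),\qquad s_j=z_1+\dots+z_j, \tag{4}$$

with rational coefficients. These are the quadratic functions in which the coefficient of $z_iz_j$ depends only on the later of the two variables.

### 4.1 | From games to chain functions

We start from statements of the form

$$\forall b_1\,\exists b_2\cdots\forall b_N\in\{0,1\}:\qquad \sum_{t=1}^N a_tb_t=\tau, \tag{5}$$

where $N$ is odd and all numbers are integers. We need a version of the known hardness result in which only $\tau$ depends on the instance.

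**Lemma 3.** *Given $n'$, one can compute integers $a_1,\dots,a_N$ and a power of two $D$, in time polynomial in $n'$, with the following property. Every quantified 3-CNF formula with prefix $\forall\exists\forall\cdots$ of length $n'$ is equivalent to (5) for a polynomial-time computable $\tau\ge0$ with $\tau+\sum_t|a_t|<D$.*

**Proof.** Enumerate all triples of literals. The number $e_i(b)\in\{0,1,2,3\}$ of true literals in triple $i$ is affine in the assignment $b$. Put $\tau_i=4$ if this triple is a clause of the formula, and $\tau_i=3$ otherwise. Append existential bits $b'_i,b''_i$ and require

$$\sum_i7^i\bigl(e_i(b)+b'_i+2b''_i\bigr)=\sum_i7^i\tau_i .$$

There are no carries, so suitable bits exist exactly when $b$ satisfies all clauses. Move the constants to the right, which gives $\tau=\sum_i7^i(\tau_i-e_i(0))\ge0$. Insert variables with coefficient 0 to obtain the prefix in (5). Since $\tau\le4\sum_i7^i$, the number $D$ can be chosen independently of the formula. ∎

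**Lemma 4.** *From $a_1,\dots,a_N$ and $D$ one can compute in polynomial time a chain function $f_0(z_0,z)$, a state $\pi$ and a rational $\eta>0$ with the following property. For each integer $\tau\ge0$ with $\tau+\sum_t|a_t|<D$, the function*

$$f_\tau=f_0+2\eta\tau-6\eta\tau z_0 \tag{6}$$

*takes both signs, accepts $(0,\pi)$ if (5) is true, and rejects $(0,\pi)$ if (5) is false.*

**Proof.** Let $T$ be the least odd integer with $3^{T-N}\ge6D$, and put $a_t=0$ for $N<t\le T$. Use the notation of Section 3.3, with eight variables in each block. In $B_t$, four variables have $\hat a_j=0$ and represent $b_t=0$. The other four have $\hat a_j=a_t$ and represent $b_t=1$. Put

$$\eta=2^{-T}/D,\qquad H_t=5\cdot2^{-t}\quad(0\le t<T),\qquad H_T=2^{-T}-\eta/2 .$$

Let $\Lambda$ be a sufficiently large absolute constant times $9^T$, and put $\Lambda_t=\Lambda^{T+1-t}$. Define

$$
\begin{aligned}
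\delta&=\sum_j\hat a_j\xi_j-\tau,\\
h&=H_0+\sum_{t=1}^T(-1)^t(H_{t-1}+H_t)u_t+\eta\delta,\\
g&=\sum_{t=1}^T\sum_{j\in B_t}(\Lambda_t+6\eta\hat a_j)\,\xi_j\,(\sigma_{j-1}-\pi_j),\\
d&=\sum_{t=1}^T\Lambda_t(u_t-1)+6\eta\delta+2H_T,\\
f_\tau&=h+g+(z_0-\tfrac12)\,d .
\end{aligned}
$$

For $j\in B_t$ and $0\le i<j$, the coefficient of $z_iz_j$ is $(1-2\pi_j)(\Lambda_t+6\eta\hat a_j)$. So $f_\tau$ is a chain function, and (6) holds.

On all states, $h$ and $\eta\delta$ are $O(1)$. As polynomials in $\Lambda$, the values of $g$ and $d$ have coefficients $O(T)$. On legal states, $g=0$ and $|\delta|\le D$. At the root, $d\le-\Lambda+O(1)$, so $f_\tau(0,\pi)>0>f_\tau(1,\pi)$.

Describe an up-set by giving each state $z$ the label 0, 1 or 2, according to how many of $(0,z)$ and $(1,z)$ it contains. Up-sets correspond to nondecreasing labellings. The three labels contribute the weights

$$0,\qquad h+g+d/2,\qquad 2(h+g). \tag{7}$$

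*Step 1: illegal states can be discarded.* Call an illegal state *high* if its first $\sigma_j$ outside $\{0,1\}$ equals 2, and *low* if it equals $-1$. Each $\sigma_j$ is nondecreasing in $z$. Hence the high states form an up-set, and the low states form a down-set.

Suppose that this first violation occurs in $B_t$, and put $\bar u=\max(1,u_t-1)$. Earlier blocks contribute nothing to $g$ and have $u_r\le1$. Thus

$$d\le\Lambda_t\bigl(\bar u+O(T/\Lambda)\bigr).$$

For a high state, $t$ is odd. The factors $\sigma_{j-1}-\pi_j$ at the flips in $B_t$ are nonnegative, and the last one is at least $\bar u$. For a low state, $t$ is even, these factors are nonpositive, and the last one is at most $-\bar u$. Therefore

$$\pm(h+g)\ge\Lambda_t\bigl(\bar u-O(T/\Lambda)\bigr)>\max(0,d/2),$$

with sign $+$ for high states and $-$ for low states.

By (7), label 2 is strictly best at every high state, and label 0 is strictly best at every low state. These labels are compatible with every nondecreasing labelling of the legal states. So it remains to optimize over the legal tree.

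*Step 2: label 1 matters only at the last leaves.* Call a regular state of depth $T$ *full*. Every other legal state has some $u_t=0$, and hence $d\le-\Lambda+O(1)$. There are at most $9^T$ legal states, and each contributes at most $O(1)$. Giving label 1 to a legal state that is not full is therefore worse than giving label 0 to all legal states.

A full state is a leaf of odd depth, with $h=-H_T+\eta\delta$ and $d=2H_T+6\eta\delta$. Both labels 0 and 1 force its parent to have label 0, so we count both as binding. After halving all weights, its gain is

$$\tfrac12\bigl(\max(0,h+d/2)-2h\bigr)=H_T+\eta|\delta|.$$

The absolute value is what tests the equation in (5). Every other legal state has gain $(-1)^{\text{depth}}h$, and recursion (3) applies.

*Step 3: skipping rounds does not help.* Let $z$ be regular of depth $t$, and let $z'$ be a child that is not regular. Its last flip lies in a block $r\ge t+3$ with $r\equiv t+1\pmod2$. Hence

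$$\Phi(z')\le\operatorname{gain}(z')\le-H_t+H_{r-1}+H_r+2^{-T}\le H_t\left(-1+\tfrac14+\tfrac18+\tfrac1{40}\right)<0 .$$

Such children contribute nothing to (3).

Write $Y=2^t\Phi$ at a regular state of depth $t$. For $t<T$, its regular children form two groups of four, with values $Y^0$ and $Y^1$. Recursion (3) becomes

$$Y=5+(-1)^t2^t\eta\delta-2\,(Y^0_++Y^1_+),\qquad |2^t\eta\delta|\le\frac{|\delta|}{2D}\le\frac12 . \tag{8}$$

At depth $T$ we have $Y=1+(|\delta|-\frac12)/D$.

*Step 4: the last $T-N$ rounds amplify the test.* Fix a regular state of depth $N$. All its regular descendants have the same integer $\delta$, and their values $Y=1+e_t$ depend only on the depth $t$. By (8),

$$e_t=(-1)^t2^t\eta\delta-4\max(e_{t+1},-1).$$

The number $e_T$ is negative exactly when $\delta=0$, and

$$\frac{\max(1,|\delta|)}{2D}\le|e_T|<1 .$$

In particular, $|2^t\eta\delta|\le|e_T|$ for $t<T$. By downward induction, $e_t$ and $e_{t+1}$ have opposite signs, and

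$$|e_t|\ge3\min(|e_{t+1}|,1)\ge|e_T|.$$

Since $T-N$ is even and $3^{T-N}\ge6D$, the number $e_N$ has the sign of $e_T$, and $|e_N|\ge3$. At depth $N$ we thus have $Y\le-2$ if $\delta=0$, and $Y\ge4$ otherwise.

*Step 5: the first $N$ rounds evaluate the quantifiers.* By (8), if $Y^0,Y^1\le-2$, then $Y\ge4$. If one of $Y^0,Y^1$ is at least 4, then $Y\le-2$.

Call a regular state of depth $t\le N$ *true* if the rest of (5) holds for its choice of $b_1,\dots,b_t$. The next quantifier is existential at odd depth and universal at even depth. Downward induction from Step 4 gives:

- At odd depth, true states have $Y\le-2$ and false states have $Y\ge4$.
- At even depth, true states have $Y\ge4$ and false states have $Y\le-2$.

So every optimal labelling gives the root label 2 if (5) is true, and label 0 if it is false. ∎

### 4.2 | From chain functions to two examples

**Lemma 5.** *There is an absolute constant $c$ with the following property. Let $f$ be a chain function of encoding length $\ell\ge2$, let $q\ge2$, and let $m\ge q+\ell^c$. In time polynomial in $m$ one can compute positive vectors $x^+,x^-\in\mathbb Q^m$, a number $\theta_1$, and a sequence of reduction rules that turns $F=F_{x^+}-F_{x^-}$ into $f+\theta_1$. Moreover,*

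$$0<f+\theta_1<F(C),\qquad x^+_1>x^-_1,\qquad K_q(x^+,x^+)>K_q(x^-,x^-).$$

**Proof.** Both vectors will be nonincreasing in the attribute index. Call $v_j=x^+_j-x^-_j$ the *weight* of attribute $j$. Grouping the sets $J$ in the kernel by their last element gives

$$F(A)=\sum_{j\in A}v_j\,\psi\bigl(|A\cap\{1,\dots,j-1\}|\bigr),\qquad \psi(r)=\sum_{i=0}^{q-1}\binom ri . \tag{9}$$

*Layout.* Let $f$ have $k\le\ell$ variables. The last $m'=k(2G+1)$ attributes form the *body*. It consists of $z_1,\dots,z_k$, each followed by a group of $G$ pairs of auxiliary attributes. The other attributes form the *head*. We choose $G$, the body weights and an integer $M\ge1$ below, so that the head has more than $M$ attributes.

The body contributes at most $\Gamma=\psi(m)\sum_{j\in\text{body}}|v_j|$ to (9) in absolute value. Put $x^-_j=2\Gamma(m+1-j)$. Give every head attribute the same weight $V>2\Gamma$, with $V^2>K_q(x^-,x^-)$, and put $x^+=x^-+v$. Both vectors are positive and nonincreasing, and the last two inequalities of the lemma hold.

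The function $F$ increases in every head attribute. Fix $M$ of these attributes at 1 and the others at 0. All remaining values then lie strictly between 0 and $F(C)$, and further reductions preserve this.

*The pairs.* Number all pairs of the body by $\kappa=0,1,\dots,kG-1$. We use a parameter $\rho\in\{1,2\}$ and nonzero numbers $\gamma_\kappa$. Pair $\kappa$ receives the weights

$$(\rho\gamma_\kappa,\,-2\gamma_\kappa)\ \text{ if }\gamma_\kappa>0,\qquad ((2\rho+2)\gamma_\kappa,\,-2\gamma_\kappa)\ \text{ if }\gamma_\kappa<0 .$$

We shall fix each auxiliary attribute of positive weight at 1, and average over each one of negative weight. We first compute the outcome, and check afterwards that the rules permit these operations.

Let $E$ be the shift operator, $(E\chi)(s)=\chi(s+1)$, and put

$$S=(E+E^2)/2,\qquad \chi(s)=\psi(M+s),\qquad \phi=(\rho-E)\chi .$$

Each pair supplies one or two elements of $A$ with equal probability, so it applies $S$ to all later terms of (9). Furthermore,

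$$\rho+\tfrac12(-2)E=\rho-E=\tfrac12(2\rho+2)-2\cdot\tfrac{1+E}2 .$$

Hence, for either sign of $\gamma_\kappa$, pair $\kappa$ in group $j$ contributes

$$\gamma_\kappa\,(S^\kappa\phi)(s_j). \tag{10}$$

On the other hand, $z_j=s_j-s_{j-1}$ and $z_js_{j-1}=\binom{s_j}2-\binom{s_{j-1}}2$. So $f=\sum_jQ_j(s_j)$ for polynomials $Q_j$ of degree at most 2, and group $j$ has to produce $Q_j$. We distinguish two cases, with an absolute constant $c_1\ge2$ that is chosen in the first.

**Case 1: $q\ge\ell^{c_1}$.** Take $\rho=2$, $M=q-1$ and $G=k+2$, and give $z_1,\dots,z_k$ weight 0. The construction needs $q+k(2k+5)$ attributes. Pascal's rule gives

$$\phi(s)=\binom{q-1+s}{s}\le q^s .$$

We claim that, for any $0\le\kappa_0<\dots<\kappa_k$, the matrix $[(S^{\kappa_i}\phi)(s)]_{i,s=0}^k$ is nonsingular. Write

$$(S^\kappa\phi)(s)=2^{-\kappa}\sum_{r\ge0}\binom{\kappa}{r-\kappa}\phi(r+s).$$

The coefficient $\binom\kappa{r-\kappa}$ counts paths from $(-\kappa,0)$ to $(0,r)$ with steps $(1,1)$ and $(1,2)$. This network is planar, with the sources and sinks in nested order on its boundary. By the Lindström–Gessel–Viennot lemma (Gessel & Viennot, 1985), every minor of the coefficient matrix counts families of disjoint paths and is therefore nonnegative. The minor with rows and columns $\kappa_0,\dots,\kappa_k$ is triangular and equals 1.

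For the second factor,

$$\phi(r+s)=\frac{(q-1+r)!}{(q-1)!\,(r+k)!}\,P_s(r),\qquad P_s(r)=\prod_{i=1}^s(r+q-1+i)\prod_{i=s+1}^k(r+i).$$

The polynomials $P_0,\dots,P_k$ have degree $k$. They are linearly independent, because $P_s(-i)=0$ for $s<i\le k$, while $P_i(-i)\ne0$ as $q>k$. So for $r_0<\dots<r_k$, the determinant of $[\phi(r_i+s)]$ is the product of a fixed nonzero constant, a positive factor and a positive Vandermonde determinant. The Cauchy–Binet formula now proves the claim.

For each group $j$, consider the system

$$\sum_{\kappa\in\text{group }j}\gamma_\kappa(S^\kappa\phi)(s)=Q_j(s),\qquad s=0,\dots,k .$$

It has $k+2$ unknowns. By the claim it is solvable, and the homogeneous system has a solution without zero entries. Adding one of the multiples $0,1,\dots,k+2$ of that solution makes all $\gamma_\kappa$ nonzero. The matrix entries have $O(k^2\log q)$ bits. By Cramer's rule we may thus assume that, over all groups,

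$$\frac{\max|\gamma_\kappa|}{\min|\gamma_\kappa|}\le q^{\ell^{O(1)}} . \tag{11}$$

By (10), the body produces $f$.

It remains to justify the reductions, which we perform from right to left. We have $\chi(0)=2^M$ and $\chi(s+1)=2\chi(s)-\phi(s)$, so by induction

$$|\chi(s)-2^{M+s}|\le(2q)^s.$$

Split the contribution of the body into a *main part*, in which $2^r$ replaces $\psi(r)$, and a remainder. The remainder is at most $6m'(2q)^{m'}\max|\gamma_\kappa|$ in absolute value, also after fixing and averaging.

In the main part, an eliminated pair contributes zero, because $2-E$ annihilates $2^r$. Consider the rightmost remaining pair, with parameter $\gamma$. In each of the following statements, $r\ge M$ is the number of elements of $A$ before the attribute concerned.

- Adding its second attribute changes the main part by $-2\gamma\,2^r$.
- Once the second attribute is eliminated, adding the first changes the main part by $\gamma\,2^r$ if $\gamma>0$, and by $4\gamma\,2^r$ if $\gamma<0$.

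Each change has the sign of the weight concerned and has absolute value at least $2^{q-1}\min|\gamma_\kappa|$. By (11), it exceeds twice the bound on the remainder whenever $q\ge\ell^{c_1}$, for a sufficiently large absolute constant $c_1$. All reductions are then permitted.

**Case 2: $2\le q<\ell^{c_1}$.** Take $\rho=1$, $G=66q^3$ and $M=50qm'$. The construction needs $O(q^4k)=\ell^{O(1)}$ attributes.

If $q\ge3$, give $z_1,\dots,z_k$ weight 0. If $q=2$, give $z_j$ the weight $\omega_j$ from (4). Then $\psi(r)=r+1$, so these attributes produce the quadratic part of $f$. Only an affine function is left, and we redefine the $Q_j$ as polynomials of degree at most 1 that represent it. In either case, $\deg Q_j<q$.

We first choose large weights that cancel exactly. Let $P$ be the least-squares approximation of $(-1)^i$ on $i=0,\dots,G-1$ by a polynomial of degree less than $q$. Put $R=\max_{[0,G-1]}|P|$. Since $G$ is even and $P$ has total variation at most $2qR$ on this interval,

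$$\sum_iP(i)^2=\sum_i(-1)^iP(i)\le2qR .$$

Markov's inequality for polynomials (Borwein & Erdélyi, 1995) gives $|P'|\le2q^2R/(G-1)$ on the interval. Hence $|P(i)|\ge R/2$ for at least $\lfloor(G-1)/(4q^2)\rfloor\ge16q$ indices $i$. It follows that $4qR^2\le2qR$, so $R\le1/2$.

Give the $i$-th pair of every group the parameter $W((-1)^i-P(i))$, where $W>0$ is chosen below. This sequence is orthogonal to all polynomials of degree less than $q$. The operator $S-1$ lowers the degree of every nonconstant polynomial by exactly one and annihilates constants. Thus

$$(S^\kappa\phi)(s)=\sum_{i<q}\binom\kappa i\bigl((S-1)^i\phi\bigr)(s)$$

is such a polynomial in $\kappa$. By (10), every group contributes zero. All auxiliary weights have absolute value between $W/2$ and $6W$.

Since $\chi$ has degree exactly $q-1$, the polynomials $S^\kappa\chi$ for any $q$ consecutive indices form a basis of the polynomials of degree less than $q$. Write $Q_j=\sum_\kappa\beta_\kappa S^\kappa\chi$ over the first $q$ pairs of group $j$. Add $\beta_\kappa$ to the first weight of pair $\kappa$ if $\gamma_\kappa>0$, and add $2\beta_\kappa$ if $\gamma_\kappa<0$. Group $j$ now produces $Q_j$.

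The $\beta_\kappa$ do not depend on $W$. Choose $W$ so large that the auxiliary weights keep their signs and have absolute value at least $W/3$, while all body weights have absolute value at most $7W$.

Adding an auxiliary attribute to $A$ creates a term in (9) that has the sign of its weight and absolute value at least $W\psi(M)/3$. By telescoping, the later terms change by at most $7W(\psi(M+m')-\psi(M))$ in total. For $r\ge M$,

$$\frac{\psi(r+1)}{\psi(r)}\le1+\frac q{M-q}\le1+\frac1{49m'} .$$

Hence $\psi(M+m')-\psi(M)<\psi(M)/21$, and the new term dominates. All reductions are permitted.

In both cases, the construction uses only rational linear algebra of polynomial size. ∎

### 4.3 | Proof of Theorem 1

**Proof.** Membership in PSPACE is proved in the Appendix. For hardness, we reduce from the truth of quantified 3-CNF formulas (Stockmeyer & Meyer, 1973). Given the number $n'$ of variables, construct $f_0$ by Lemmas 3 and 4.

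We first move $\tau$ into the query. Let $D=2^{B}$. Directly after $z_0$, insert variables $\zeta_i,\zeta'_i$ for $0\le i<B$. In the form (4), give them the interaction coefficients $-6\eta2^i$ and 0, respectively. Lower the linear coefficient of every later variable $z_j$ by $B\omega_j$. Give the new variables linear coefficients so large that the resulting chain function $f$ increases in each of them.

The function $f$ depends only on $n'$. Fix $\zeta_i$ at the $i$-th binary digit of $\tau$, and $\zeta'_i$ at its complement. Exactly $B$ new variables then equal 1, so by (6) this reduces $f$ to $f_\tau$ plus a known constant.

Let $\ell$ be the encoding length of $f$. Choose $m$ polynomially bounded and strictly increasing in $n'$, large enough that $m^\varepsilon\ge\ell^c$ and $2\le q(m)\le m-m^\varepsilon$. Apply Lemma 5. The resulting training set depends only on $n'$, and it is monotone because $x_1^+>x_1^-$.

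By (2), $\mu^*$ reduces to $\alpha f_\tau+\theta$ for a polynomial-time computable $\theta$. Since $f_\tau$ takes both signs, Lemma 5 gives $0<\theta<\mu^*(C)$. Let $A$ extend $(0,\pi)$ by the fixed values, and by zeros at the averaged variables. By Lemmas 1, 2 and 4, we have $\mu^{**}(A)>\theta$ exactly when the formula is true. This proves (a) and (b). ∎

The lower bound extends to predicted labels. Suppose that the corrected classifier keeps the decision threshold midway between the learned scores of the two examples,

$$\theta_0=\tfrac\alpha2\bigl(K_q(x^+,x^+)-K_q(x^-,x^-)\bigr)>0 .$$

The Choquet integral of the test point $(\theta_0/\theta)\mathbf 1_A$ with respect to $\mu^{**}$ equals $\theta_0\,\mu^{**}(A)/\theta$. It exceeds $\theta_0$ exactly when the formula is true.

### 4.4 | The linear kernel and the full kernel

**Theorem 2.** *For two training examples and $q\in\{1,m\}$, any value $\mu^{**}(A)$ of the $L_2$ correction can be computed from (2) with $O(m^2)$ arithmetic operations, and in polynomial time.*

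**Proof.** We reduce $\mu^*$ to a constant $\theta_1$, always fixing variables as prescribed by $A$. By Lemma 2, $\mu^*-\theta$ then accepts $A$ for $\theta<\theta_1$ and rejects $A$ for $\theta>\theta_1$. Lemma 1 gives $\mu^{**}(A)=\max(0,\theta_1)$.

For $q=1$ the function is linear, so one of the two rules applies to every variable.

For $q=m$, let $i$ be an attribute at which the smallest of the $2m$ entries of $x^+$ and $x^-$ occurs. For $i\notin A'$,

$$\mu^*(A'\cup\{i\})-\mu^*(A')=\alpha\sum_{J\subseteq A'}\Bigl(\min_{j\in J\cup\{i\}}x^+_j-\min_{j\in J\cup\{i\}}x^-_j\Bigr).$$

If the smallest entry is $x_i^-$, all summands are nonnegative, and we fix variable $i$ at $t=\mathbf 1_A(i)$. Otherwise all summands are nonpositive, and we average, which corresponds to $t=1/2$.

The map $u\mapsto u+t\min(u,x_i)$ is increasing and therefore commutes with minima. So the reduction replaces $F_x$ by $tx_i+F_{\tilde x}$, where

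$$\tilde x_j=x_j+t\min(x_j,x_i)\qquad(j\ne i),$$

and $F_{\tilde x}$ uses the full kernel on the remaining attributes. Up to an additive constant, we have an instance of the same problem with one attribute fewer. Each step costs $O(m)$ operations. Over a common denominator, it lengthens the numbers by $O(1)$ bits. ∎

**Example.** Take $x^+=(3,1)$, $x^-=(1,2)$ and $A=\{1\}$. Fixing attribute 1 gives the constant $3-1=2$ and leaves $\tilde x^+_2=2$, $\tilde x^-_2=3$. Averaging attribute 2 adds $-1/2$. Hence $\mu^{**}(\{1\})=3\alpha/2$, which is the mean of the conflicting values $\mu^*(\{1\})=2\alpha$ and $\mu^*(\{1,2\})=\alpha$.

## 5 | APPROXIMATE CORRECTION ON BINARY DATA

Theorem 1 uses long numbers and exact comparison. With more examples, neither is needed, and the full kernel and the $L_1$ correction are covered as well.

**Theorem 3.** *Let $p\in\{1,2\}$, and let $q$ be any order with $2\le q\le m$. Consider monotone training sets of $n$ examples in $\{0,1\}^m$, each with at most three nonzero entries, and let $\nu=1/(7n)$. It is PSPACE-hard to compute a number within $1/(30n)$ of the value at a given set $A$ of some $L_p$ correction.*

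**Proof.** Take a quantified CNF formula with prefix $\forall b_1\exists b_2\cdots\exists b_N$, where $N$ is even. Use Section 3.3 with $T=N+2$ blocks. The options of round $t\le N$ are the two values of $b_t$. The options of round $N+1$ are the clauses, and those of round $N+2$ are the literals. Every option is represented by two variables.

A literal *conflicts* with an option that falsifies it, and with a clause that does not contain it. Put $u_0=1$ and

$$g=\sum_{t=1}^T(-1)^{t-1}u_t(u_t-u_{t-1}),\qquad h=1+2\sum_{t=1}^T(-1)^tu_t-2\sum_{\{i,j\}\text{ in conflict}}\xi_i\xi_j .$$

Let $f=\Lambda g+h$, where $\Lambda\ge1+\max|h|$ is a polynomially bounded integer. For $|\vartheta|\le1/4$, let $w$ be $f-\vartheta$ if $p=2$, and its sign if $p=1$. We show that $w$ accepts the root if the formula is true, and rejects it otherwise.

*Step 1: only regular states matter.* Consider a state above a regular state. For odd $t$ it has $u_{t-1}\in\{0,1\}$. For even $t$ it has either $u_t=0$, or $u_t=1\le u_{t-1}$. So all summands of $g$ are nonnegative. Below a regular state the parities exchange roles, and all summands are nonpositive. All summands vanish exactly when the state is regular.

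Thus $g\ge1$ on the irregular states above regular states, and $g\le-1$ on the irregular states below regular states. No state belongs to both families. The first family is therefore an up-set on which $w>0$, and the second is a down-set on which $w<0$. Every optimal up-set contains the first and avoids the second. Its regular part can then be replaced by any up-set of the regular tree, so that part is optimal for the tree.

*Step 2: the tree evaluates the formula.* The existential player wins a play if its final literal has no conflict. A regular state has gain between $3/4$ and $5/4$, unless it is a leaf with a conflict, whose gain is negative. Children come in identical pairs. So by (3), an inner node has $\Phi\ge3/4$ if all its children have $\Phi<0$. It has $\Phi\le5/4-3/2<0$ if some child has $\Phi\ge3/4$.

By induction, an inner node has $\Phi\ge3/4$ if the player to move loses, and $\Phi<0$ otherwise. The universal player moves at the root, which proves the claim about $w$.

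*Step 3: the training set.* For every $q\ge2$,

$$F_{\mathbf 1_{\{i\}}}=z_i,\qquad F_{\mathbf 1_{\{i,j\}}}=z_i+z_j+z_iz_j .$$

The function $f$ is quadratic with polynomially bounded integer coefficients. So we can write $f-f(0)=\sum_iy_iF_{\mathbf 1_{J_i}}$ with $|J_i|\le2$, $y_i=\pm1$ and polynomially many terms, allowing repetitions. Take these terms as examples.

Introduce two more attributes $o,o'$, and insert $o$ into every positive example. Add $V$ positive examples $\{o,o'\}$, where $V$ is sufficiently large and polynomially bounded. Balance the classes with negative examples equal to zero. Attribute $o$ determines the label, so the training set is monotone.

All kernel values on this set are at most 7. At the feasible point $\alpha_1=\dots=\alpha_n=\nu$, every partial derivative of the convex objective (1) is at most $7n\nu-1=0$. This point is therefore optimal.

The learned measure is nondecreasing in $o$ and $o'$, which occur only in positive examples. Fixing $o=0$ and $o'=1$ leaves $\nu f+\theta$, where $\theta=\nu(V-f(0))$. Also,

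$$\mu^*(C)\ge\nu\bigl(3V+f(1,\dots,1)-f(0)\bigr).$$

Hence both thresholds $\theta\pm\nu/4$ lie in $(0,\mu^*(C))$ for large $V$. By Lemmas 1 and 2, for the set $A$ that extends the root in this way, every correction satisfies $\mu^{**}(A)>\theta+\nu/4$ if the formula is true, and $\mu^{**}(A)\le\theta-\nu/4$ if it is false. Since $\nu/4>1/(30n)$, the theorem follows. ∎

## 6 | CONCLUDING REMARKS

The Choquet kernel makes unconstrained training polynomial. Unless P = PSPACE, this gain does not extend to the measure correction, and bounding the number of support vectors does not help with exact least-squares correction at the orders of Theorem 1.

The case $q=2$ is instructive. With Möbius coefficients $\mathsf m_i$ and $\mathsf m_{ij}$, monotonicity amounts to the $m$ conditions $\mathsf m_i+\sum_{j\ne i}\min(0,\mathsf m_{ij})\ge0$. Training under these constraints is a convex quadratic program of polynomial size. Dropping the constraints and correcting afterwards replaces this tractable problem by a PSPACE-complete one.

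These are worst-case results for growing $m$, and they do not affect applications with few attributes. For two examples, we leave open the orders with $0<m-q=m^{o(1)}$, entries of logarithmic length, and the $L_1$ correction.

## REFERENCES

Awasthi, P., Jha, M., Molinaro, M., & Raskhodnikova, S. (2015). Limitations of local filters of Lipschitz and monotone functions. *ACM Transactions on Computation Theory*, 7(1).

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., & Brunk, H. D. (1972). *Statistical inference under order restrictions*. Wiley.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. Springer.

Crama, Y. (1989). Recognition problems for special classes of polynomials in 0–1 variables. *Mathematical Programming*, 44, 139–155.

Fallah Tehrani, A., Strickert, M., & Ahrens, D. (2020). A class of monotone kernelized classifiers on the basis of the Choquet integral. *Expert Systems*, 37, e12506.

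Fallah Tehrani, A., Strickert, M., & Hüllermeier, E. (2014). The Choquet kernel for monotone data. In *Proceedings of ESANN 2014*.

Fearnley, J., & Jurdziński, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243, 26–36.

Fenner, S., Gurjar, R., & Thierauf, T. (2016). Bipartite perfect matching is in quasi-NC. In *Proceedings of STOC 2016*. arXiv:1601.06319.

Fraenkel, A. S., Scheinerman, E. R., & Ullman, D. (1993). Undirected edge geography. *Theoretical Computer Science*, 112, 371–381.

Gessel, I., & Viennot, G. (1985). Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58, 300–321.

Hüllermeier, E., & Fallah Tehrani, A. (2013). Efficient learning of classifiers based on the 2-additive Choquet integral. In *Computational intelligence in intelligent data analysis* (pp. 17–29). Springer.

Khardon, R., Roth, D., & Servedio, R. A. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24, 341–356.

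Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 223–228.

Papadimitriou, C. H., & Yannakakis, M. (1986). A note on succinct representations of graphs. *Information and Control*, 71, 181–185.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22, 1268–1272.

Stockmeyer, L. J., & Meyer, A. R. (1973). Word problems requiring exponential time. In *Proceedings of STOC 1973* (pp. 1–9).

Travers, S. (2006). The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369, 211–229.

## APPENDIX A

We prove that the evaluation problem for the $L_2$ correction is in PSPACE, for any order and any number of examples.

**Proof.** The kernel values have polynomial length and can be computed in polynomial space from their definition. The convex quadratic program (1) can then be solved exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980). After clearing denominators, $w=\mu^*-\theta$ has integer values of polynomial length, each computable in polynomial space.

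By Lemma 1, we must decide whether $w$ accepts $A$. This holds exactly when lowering $w(A)$ by 1 lowers the maximum weight of an up-set. So it suffices to compute this maximum.

Form a bipartite graph with $w(J)$ left copies of every set $J$ of positive weight, and $-w(J')$ right copies of every set $J'$ of negative weight. Join their copies when $J\subseteq J'$. For a set $X$ of left vertices, let $\mathcal N(X)$ be its neighbourhood.

The up-set generated by $X$ has weight at least $|X|-|\mathcal N(X)|$. Conversely, the left copies $X$ of the members of an up-set $U$ satisfy $|X|-|\mathcal N(X)|\ge w(U)$. By the deficiency form of Hall's theorem, the maximum weight is therefore the number of left vertices minus the size of a maximum matching.

A bipartite graph with sides of sizes $n_1,n_2$ has a matching of size $s\le\min(n_1,n_2)$ exactly when the following enlargement has a perfect matching. Add $n_2-s$ left vertices and $n_1-s$ right vertices, each adjacent to all original vertices on the opposite side.

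Fenner, Gurjar, and Thierauf (2016) prove that bipartite perfect matching on $Z$ vertices is decided by uniform circuits of size $Z^{O(\log Z)}$ and depth $O(\log^2Z)$. Depth-first evaluation of these circuits uses space polylogarithmic in $Z$. For our graphs, $\log Z$ is polynomial in the input length, and adjacency can be computed on demand in polynomial space. Trying all values of $s$ completes the proof. ∎
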